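\documentclass[11pt]{article}
\usepackage[margin=1truein]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\def\X{\mathbb{X}}
\def\A{\mathbb{A}}
\def\R{\mathbb{R}}
\def\Len{\mathcal{L}}
\def\Cone{\mathcal{C}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title{Variation of Value Functions in the Discount Factor for Low-Rank and Linearly Realizable Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper bounds the total variation of the normalized value function $(1-\alpha)V_\alpha$ over all discount factors $\alpha\in[0,1)$ for Markov decision processes (MDPs) with Borel state and action sets and rewards in $[0,1]$. If the transition probabilities span a space of dimension $d$, then the variation at each state is at most $2d+O(\log d)$, and the variation in the supremum norm is $O(d^2)$. The coefficient $2$ and the order $d^2$ are best possible. If we assume only that the value functions, or the optimal action-value functions, lie in one $d$-dimensional space containing the constants, then the variation is still finite and is at most $2^{O(d\log d)}$, but it can be as large as $2^{\Omega(d)}$. No continuity, compactness, or ergodicity is assumed. In particular, for an MDP of rank $d$ there are $O(d^2/\eps)$ discount factors whose solutions give the normalized value function within $\eps$ for every discount factor.
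\end{abstract}

\section{Introduction}

This paper concerns discounted Markov decision processes (MDPs) with Borel state and action sets and one-step rewards in $[0,1]$. We ask how far the normalized value function $W_\alpha:=(1-\alpha)V_\alpha$ travels when the discount factor $\alpha$ runs over the whole interval $[0,1)$. This distance controls the number of discount factors at which an MDP has to be solved before its value is approximately known at all of them.

For finite MDPs, Feinberg and He \cite[Theorems 3.10 and 4.3]{FH} estimate the value function at one discount factor from the value function at another, and they ask what holds for infinite state and action sets. Estimates of this type extend to Borel MDPs (Lemma~\ref{local}). However, they bound the distance traveled on $[0,\alpha]$ only by $\ln\frac1{1-\alpha}$. There is no finite bound in general, since $W_\alpha(x)$ may fail to converge as $\alpha\uparrow1$ even if the state set is countable; see \cite{BFZ}. We prove that finite linear dimension gives a finite bound. There are two standard ways to impose it, and they lead to very different answers.

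Section~\ref{secp} contains the inequality on which both upper bounds rest. By Lemma~\ref{key}, a state at which the normalized value falls the most between two discount factors starts this fall from the lowest level it has had so far. Section~\ref{secrank} treats transition probabilities of rank $d$, as in the linear MDPs of \cite{JYWJ}. Theorem~\ref{thmrank} bounds the variation at each state by $2d+4\ln(d+1)+7$ and the variation in the supremum norm by $O(d^2)$. It also covers transition probabilities bounded above by a finite measure. Proposition~\ref{sharp} shows that the term $2d$ and the order $d^2$ cannot be improved. Section~\ref{secspan} makes no assumption on transition probabilities. It assumes only that the value functions, or the optimal action-value functions, lie in a $d$-dimensional space containing the constants. Theorem~\ref{thmspan} bounds the variation by $(22d)^{18d}$ in this case. Theorem~\ref{thmexp} in Section~\ref{secexp} constructs such an MDP with variation at least $2^{d/2-8}$ for each $d\ge5$.

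Bounded variation of discounted values is the property underlying the theorem of Mertens and Neyman \cite{MN}. It is usually derived from algebraic or o-minimal structure in models with finitely many states; see the proof of \cite[Theorem 3]{BGV}. Compactness arguments \cite{Ren} give convergence of the values for many infinite MDPs without bounding their variation. Our results have no analogue for two players, since the discounted values of a game with four states and compact action sets may diverge \cite{Vig}.

The closest result to Theorem~\ref{thmrank} that we know is in \cite{ZLCD}, where the variation of the finite-horizon values of a linear MDP is bounded by $O(d)$. There the rewards are nonnegative with total at most $1$, so the values are monotone in the horizon, whereas here the difficulty is oscillation. The gap between Theorems~\ref{thmrank} and \ref{thmexp} resembles the exponential gap in sample complexity between linear MDPs \cite{JYWJ} and MDPs with linear optimal action-value functions \cite{WAS}. Theorem~\ref{thmspan} is related to the rectifiability of self-contracted curves in finite-dimensional normed spaces \cite{ST}. That result does not apply here, because the quantity that is monotone along $W_\alpha$ is one-sided and does not come from a norm.

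\section{Definitions and Preliminary Results}\label{secp}

Let the state set $\X$ and the action set $\A$ be Borel spaces. The sets $A_x\subset\A$ of available actions are nonempty and have a Borel graph. The \textbf{one-step reward} $r(x,a)\in[0,1]$ and the \textbf{transition probability} $p(\cdot|x,a)$ are Borel. Below, ``measurable'' means universally measurable. We write $\mu(f):=\int f\,d\mu$, and we denote by $\|\cdot\|$ the supremum norm and by $\one$ the function equal to $1$.

For $\alpha\in[0,1)$, the \textbf{value function} $V_\alpha$ is the supremum over all policies of the expected total $\alpha$-discounted reward. We use the following facts from \cite[Chapter 9 and Proposition 7.50]{BS}. The function $V_\alpha$ is the unique bounded upper semianalytic solution of
\begin{equation}\label{opt}
V_\alpha(x)=\sup_{a\in A_x}q_\alpha(x,a),\qquad q_\alpha(x,a):=r(x,a)+\alpha\int V_\alpha(y)\,p(dy|x,a).
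\end{equation}
In particular, it is measurable. For all $\beta\in[0,1)$ and $\eps>0$ there is a measurable decision rule $\phi$ with $q_\beta(x,\phi(x))\ge V_\beta(x)-\eps$ for all $x$. We call $q_\alpha$ the \textbf{optimal action-value function}.

Let $P$ and $r(\phi)$ be the transition kernel and the reward function of such a rule $\phi$. Then $(I-\alpha P)V_\alpha\ge r(\phi)$ for every $\alpha$, and $(I-\beta P)V_\beta\le r(\phi)+\eps$. Therefore,
\begin{equation}\label{basic}
(I-\alpha P)V_\alpha\ge(I-\beta P)V_\beta-\eps\qquad\forall\alpha\in[0,1).
\end{equation}
We say that $P$ is \textbf{chosen at} $\beta$. The operator $(I-\alpha P)^{-1}=\sum_{k\ge0}\alpha^kP^k$ preserves inequalities.

Let $W_\alpha:=(1-\alpha)V_\alpha$, so that $0\le W_\alpha\le1$. For $\beta\le\gamma$, let
\[D(\beta,\gamma):=\sup_{x\in\X}\,[W_\beta(x)-W_\gamma(x)].\]
This function satisfies the triangle inequality. Taking suprema over all finite sequences $0\le\alpha_0<\dots<\alpha_n<1$, we define the \textbf{variation} at a state $x$, the \textbf{length}, and the \textbf{descent} by
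\[
\Var(x):=\sup\sum_{k<n}|W_{\alpha_{k+1}}(x)-W_{\alpha_k}(x)|,\quad
\Len:=\sup\sum_{k<n}\|W_{\alpha_{k+1}}-W_{\alpha_k}\|,\quad
\Lambda:=\sup\sum_{k<n}D(\alpha_k,\alpha_{k+1}).
\]
At each state the sum of the rises exceeds the sum of the falls by at most $1$. Since $D\ge0$ by the next lemma,
\begin{equation}\label{rise}
\sum_{k<n}[W_{\alpha_{k+1}}(x)-W_{\alpha_k}(x)]^+\le\Lambda+1,\qquad\Var(x)\le2\Lambda+1.
\end{equation}
Also $\Var(x)\le\Len$. The following lemma is a counterpart of \cite[Theorems 3.10 and 4.3]{FH} for Borel MDPs.

\begin{lem}\label{local}
Let $0\le\beta<\gamma<1$. Then $\inf(W_\beta-W_\gamma)\le0\le D(\beta,\gamma)$ and $\|W_\beta-W_\gamma\|\le\ln\frac{1-\beta}{1-\gamma}$.
\end{lem}
\begin{proof}
Let $P$ be chosen at $\beta$, and let $P'$ be chosen at $\gamma$. By \eqref{basic},
\[(I-\gamma P)(V_\gamma-V_\beta)\ge(\gamma-\beta)PV_\beta-\eps,\qquad(I-\gamma P')(V_\gamma-V_\beta)\le(\gamma-\beta)P'V_\beta+\eps.\]
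We apply the inverse operators and let $\eps\downarrow0$. With $\lambda:=\frac{1-\gamma}{1-\beta}$, this gives
\[(1-\lambda)\inf W_\beta\le W_\gamma-\lambda W_\beta\le(1-\lambda)\sup W_\beta.\]
Thus $\inf W_\beta\le W_\gamma\le\sup W_\beta$, which implies the first statement. In addition, $\|W_\beta-W_\gamma\|\le1-\lambda\le-\ln\lambda$.
\end{proof}

In the next lemma, $U(x)$ measures how far the fall at $x$ is from the largest fall. Statement (a) says that a state with small $U(x)$ has never been much lower than it is at $\beta$. Statement (b) says that some transition leads mostly to such states.

\begin{lem}\label{key}
Let $0\le\beta<\gamma<1$ and $U:=D(\beta,\gamma)-(W_\beta-W_\gamma)\ge0$. Then
\begin{enumerate}[(a)]
\item $W_\alpha-W_\beta\ge-\dfrac{\beta-\alpha}{\gamma-\beta}\,U$ for all $\alpha\in[0,\beta]$;
\item if $\gamma>1/2$, then $\mu(U)\le2(\gamma-\beta)$ for some measure $\mu=p(\cdot|x,a)$ with $a\in A_x$.
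\end{enumerate}
\end{lem}
\begin{proof}
Let $P$ be chosen at $\beta$, and let $h:=(I-P)V_\beta$. We multiply \eqref{basic} by $1-\alpha$ and use the identity
\[(1-\alpha)(I-\beta P)-(1-\beta)(I-\alpha P)=(\beta-\alpha)(I-P).\]
This gives
\begin{equation}\label{star}
(I-\alpha P)(W_\alpha-W_\beta)\ge(\beta-\alpha)h-\eps\qquad\forall\alpha\in[0,1).
\end{equation}
Since $W_\gamma-W_\beta=U-D(\beta,\gamma)$ and $D(\beta,\gamma)\ge0$, inequality \eqref{star} with $\alpha=\gamma$ implies
\begin{equation}\label{starstar}
(\gamma-\beta)h\ge\gamma PU-U-\eps.
\end{equation}

Let us prove (a). Let $\alpha\le\beta$ and $\lambda:=\frac{\beta-\alpha}{\gamma-\beta}$. Since $PU\ge0$, the right-hand side of \eqref{starstar} is at least $-(I-\alpha P)U-\eps$. Hence \eqref{star} gives
\[(I-\alpha P)(W_\alpha-W_\beta+\lambda U)\ge-(1+\lambda)\eps.\]
So $W_\alpha-W_\beta+\lambda U\ge-(1+\lambda)\eps/(1-\alpha)$, and we let $\eps\downarrow0$.

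Let us prove (b). We have $h=(I-\beta P)V_\beta-PW_\beta\le r(\phi)+\eps\le1+\eps$. Choose $x$ with $U(x)\le\eps$. By \eqref{starstar}, $\gamma PU(x)\le\gamma-\beta+3\eps$. Thus $\mu=p(\cdot|x,\phi(x))$ has the required property if $\eps$ is small enough.
\end{proof}

\begin{rem}\label{remq}
Lemmas~\ref{local} and \ref{key}(a) use only \eqref{basic} and the bounds $0\le W_\alpha\le1$. They therefore hold also for the functions $(1-\alpha)q_\alpha$ on the set of state-action pairs. Indeed, for the kernel $\tilde Pf(x,a):=\int f(y,\phi(y))\,p(dy|x,a)$ we have $(I-\alpha\tilde P)q_\alpha\ge r$ for all $\alpha$, and $(I-\beta\tilde P)q_\beta\le r+\eps$.
\end{rem}

\section{Bounds for Transition Probabilities of Finite Rank}\label{secrank}

The \textbf{rank} of an MDP is the dimension of the linear span of the measures $p(\cdot|x,a)$. Thus the rank is at most $d$ if $p(\cdot|x,a)=\sum_{i=1}^df_i(x,a)\nu_i$, where both the functions $f_i$ and the finite measures $\nu_i$ may be signed. The rewards need not be related to the functions $f_i$.

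Let $\kappa\in[1,\infty]$ be the supremum of $\sum_k\mu_k(g_k)$ over all finite families of measures $\mu_k=p(\cdot|x_k,a_k)$ and measurable functions $g_k\ge0$ with $\sum_kg_k\le1$. The following lemma gives two bounds on this number.

\begin{lem}\label{kappa}
If the rank is at most $d$, then $\kappa\le d$. If $p(\cdot|x,a)\le\nu$ for a measure $\nu$ and for all $x$ and $a\in A_x$, then $\kappa\le\nu(\X)$.
\end{lem}
\begin{proof}
The matrix $[\mu_j(g_k)]_{j,k}$ is nonnegative, and its row sums are at most $1$. So its eigenvalues lie in the closed unit disk. If the rank of the MDP is at most $d$, then at most $d$ eigenvalues are nonzero, and the trace is at most $d$. The second statement holds because $\sum_k\mu_k(g_k)\le\nu(\sum_kg_k)$.
\end{proof}

The following theorem is the main result of this section.

\begin{thm}\label{thmrank}
If $\kappa<\infty$, then
\begin{enumerate}[(a)]
\item $\Lambda\le\kappa+2\ln(\kappa+1)+3$, and $\Var(x)\le2\kappa+4\ln(\kappa+1)+7$ for all $x\in\X$;
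\item $\Len\le(\kappa+1)\bigl(\kappa+2\ln(\kappa+1)+4\bigr)$.
\end{enumerate}
In particular, for an MDP of rank at most $d$ these bounds hold with $d$ in place of $\kappa$.
\end{thm}
\begin{proof}
Let us prove (a). Put $H:=2(\kappa+1)$ and $\alpha^*:=1-\frac1{2(\kappa+1)^2}>\frac12$. By the triangle inequality we may estimate the descent on $[0,\alpha^*]$ and on $[\alpha^*,1)$ separately. By Lemma~\ref{local}, the first part is at most $\ln2+2\ln(\kappa+1)$.

Let $\alpha^*\le\alpha_0<\dots<\alpha_n<1$, $\Delta_k:=\alpha_{k+1}-\alpha_k$, and $D_k:=D(\alpha_k,\alpha_{k+1})$. Let $U_k$ and $\mu_k$ be given by Lemma~\ref{key} for the pair $\alpha_k<\alpha_{k+1}$, and let $B_k:=\{U_k\le H\Delta_k\}$. By Markov's inequality,
\begin{equation}\label{mass}
\mu_k(B_k)\ge1-\frac2H=\frac{\kappa}{\kappa+1}.
\end{equation}
Fix $x\in\X$, and let $f(\alpha):=W_\alpha(x)-H\alpha$. If $x\in B_k$, then
\[f(\alpha)\ge f(\alpha_k)\quad\forall\alpha\le\alpha_k,\qquad f(\alpha_k)-f(\alpha_{k+1})=D_k-U_k(x)+H\Delta_k\ge D_k,\]
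where the first inequality is by Lemma~\ref{key}(a). In particular, $f(\alpha_k)\le f(\alpha_{j+1})$ for all $j<k$. So the intervals $(f(\alpha_{k+1}),f(\alpha_k))$ with $x\in B_k$ are pairwise disjoint, and their lengths are at least $D_k$. They lie in $[-H,1-H\alpha^*]$. Therefore,
\begin{equation}\label{pack}
\sum_kD_k\one_{B_k}(x)\le1+H(1-\alpha^*)=\frac{\kappa+2}{\kappa+1}\qquad\forall x\in\X.
\end{equation}
Formulae \eqref{mass} and \eqref{pack} and the definition of $\kappa$ give
\[\frac\kappa{\kappa+1}\sum_kD_k\le\sum_k\mu_k(D_k\one_{B_k})\le\kappa\,\frac{\kappa+2}{\kappa+1}.\]
Thus $\sum_kD_k\le\kappa+2$. This proves the bound on $\Lambda$, and \eqref{rise} gives the bound on $\Var(x)$.

Let us prove (b). For $\beta<\gamma$ and $\mu=p(\cdot|x,a)$,
\[(1-\gamma)q_\gamma(x,a)-(1-\beta)q_\beta(x,a)=(\gamma-\beta)[\mu(W_\gamma)-r(x,a)]+\beta\mu(W_\gamma-W_\beta).\]
By \eqref{opt}, this implies $\sup(W_\gamma-W_\beta)\le\gamma-\beta+\sup_\mu\mu([W_\gamma-W_\beta]^+)$, where $\mu$ runs over the transition probabilities. Hence, by \eqref{rise} and the definition of $\kappa$, every sequence $0\le\alpha_0<\dots<\alpha_n<1$ satisfies
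\[\sum_k\sup(W_{\alpha_{k+1}}-W_{\alpha_k})\le1+\kappa(\Lambda+1).\]
By Lemma~\ref{local}, $\|W_\gamma-W_\beta\|\le D(\beta,\gamma)+\sup(W_\gamma-W_\beta)$. So $\Len\le(\kappa+1)(\Lambda+1)$. The last statement of the theorem follows from Lemma~\ref{kappa}.
\end{proof}

The following proposition shows that the leading term in (a) and the order in (b) are exact.

\begin{prop}\label{sharp}
Let $d\ge3$. Over all MDPs of rank at most $d$, the supremum of $\Var(x)$ is at least $2d-4$, and the supremum of $\Len$ is at least $\lfloor d^2/4\rfloor$.
\end{prop}
\begin{proof}
Let $k,l\ge1$, $k+l+1=d$, and $N>1$. The states are $x_1,\dots,x_l,y_1,\dots,y_k$ and an absorbing state $o$. The reward is $1$ at the states $y_j$ and $0$ elsewhere. From $y_j$ the process moves to $o$ with probability $N^{-j}$. At $x_i$, action $j\in\{1,\dots,k\}$ moves it to $y_j$ with probability $\rho_{ij}:=N^{-j+i/(l+1)}$. Otherwise the state does not change. With $t:=\alpha/(1-\alpha)$,
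\[W_\alpha(x_i)=\max_j\frac{t\rho_{ij}}{(1+t\rho_{ij})(1+tN^{-j})}.\]
Let $t=N^u$, where $u>0$ and $(l+1)u$ is not an integer. As $N\to\infty$, this value tends to $1$ if $j-\frac i{l+1}<u<j$ for some $j\le k$, and to $0$ otherwise. As a function of $u$, each limit has $2k$ jumps of size $1$, and the vector of limits has $k(l+1)$ jumps of norm $1$. It remains to take $k=d-2$ and $k=\lfloor d/2\rfloor$, respectively.
\end{proof}

\section{Bounds for Value Functions in a Finite-Dimensional Space}\label{secspan}

If the rank is $d$, then $\one$ and the functions $q_\alpha$ span a space of dimension at most $d+1$. The converse is false, since these functions may span a space of small dimension when the rank is infinite. The following theorem shows that a finite-dimensional span alone implies bounded variation.

\begin{thm}\label{thmspan}
Suppose that either $\{\one\}\cup\{V_\alpha:\alpha\in[0,1)\}$ or $\{\one\}\cup\{q_\alpha:\alpha\in[0,1)\}$ spans a space of dimension at most $d$. Then $\Len\le(22d)^{18d}$.
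\end{thm}

We need the following fact from linear algebra. It is a form of the elliptical potential argument; see \cite[Lemma 11]{APS}.

\begin{lem}\label{ell}
Let $E$ be a normed space of dimension $d\ge2$, and let $M:=20d^2$. There are no vectors $u_1,\dots,u_M\in E$ and linear functionals $\mu_1,\dots,\mu_M$ such that $\|u_i\|\le18d$, $\|\mu_i\|\le1$, $\mu_i(u_i)=1$, and $|\mu_i(u_j)|\le1/M$ for $j<i$.
\end{lem}
\begin{proof}
See Appendix~\ref{apA}.
\end{proof}

The idea of the proof of Theorem~\ref{thmspan} is that a very long bounded curve has very different average speeds on different scales. We show that each of these speeds requires a new dimension.

\begin{proof}[Proof of Theorem~\ref{thmspan}]
By \eqref{opt}, $\|W_\beta-W_\gamma\|\le\|(1-\beta)q_\beta-(1-\gamma)q_\gamma\|$. We shall use only Lemmas~\ref{local} and \ref{key}(a) and the bounds $0\le W_\alpha\le1$. So, by Remark~\ref{remq}, it is enough to consider the first assumption. Let $E$ be the span of $\one$ and the functions $W_\alpha$, with the supremum norm. We may assume that $\dim E=d$. If $d=1$, then $\Len=0$ by Lemma~\ref{local}. Let $d\ge2$, and put
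\[M:=20d^2,\qquad L:=16M,\qquad R:=32LM+1.\]

Let $K\subset E^*$ be the closed convex hull of the functionals $v\mapsto v(x)$, $x\in\X$. This is a compact convex set of dimension $d-1$, and its elements have norm $1$. Let $\bar\mu$ be its centroid. The distance from the centroid of a convex body in $\R^{d-1}$ to any supporting hyperplane is at least $1/d$ of the corresponding width \cite[\S34]{BF}. That is, $\sup v-\inf v\le d\,[\sup v-\bar\mu(v)]$ for $v\in E$. In view of Lemma~\ref{local},
\begin{equation}\label{cent}
\|W_\beta-W_\gamma\|\le d\,[D(\beta,\gamma)-\bar\mu(W_\beta-W_\gamma)],\qquad\beta<\gamma.
\end{equation}
Summing \eqref{cent} gives $\Len\le d(\Lambda+1)$. Since $L\le(22d)^2$ and $R\le(22d)^4$, it suffices to prove that $\Lambda\le LR^{4d}$.

We apply Lemma~\ref{key}(a) at states $x_i$ with $U(x_i)\to0$ and pass to a limit point in $K$. This shows that for all $\beta<\gamma$ there is $\mu\in K$ with
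\begin{equation}\label{rec}
\mu(W_\beta-W_\gamma)=D(\beta,\gamma),\qquad\mu(W_\alpha-W_\beta)\ge0\quad\forall\alpha\le\beta.
\end{equation}
Consequently,
\begin{equation}\label{mon}
D(\alpha,\gamma)\ge D(\beta,\gamma),\qquad\alpha\le\beta\le\gamma.
\end{equation}

\emph{Step 1: reduction to equal falls.} Let $\beta_0<\dots<\beta_m<1$ and $\delta>0$. Put $\alpha_0:=\beta_0$, and let $\alpha_{s+1}$ be the first $\alpha\in(\alpha_s,\beta_m]$ with $D(\alpha_s,\alpha)=\delta$, as long as it exists. By Lemma~\ref{local}, this process stops at some $\alpha_n$. If $\alpha_s$ and $\alpha_{s'}$ are the last of these points not exceeding $\beta_i$ and $\beta_{i+1}$, respectively, then by \eqref{mon}
\[D(\beta_i,\beta_{i+1})\le D(\alpha_s,\beta_{i+1})\le(s'-s+1)\delta.\]
So $\sum_iD(\beta_i,\beta_{i+1})\le(n+m)\delta$. Since $\delta$ is arbitrary, it suffices to prove that $n\delta<LR^{4d}$. Suppose that $n\delta\ge LR^{4d}$. We write $w_s:=W_{\alpha_s}$ and $D_{s,l}:=D(\alpha_s,\alpha_l)$.

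In Steps 2--4 we fix a number $\sigma$ with $L/n\le\sigma<\delta$. For $s\in\{0,\dots,n-1\}$, let
\[\Phi(s):=\max_{s\le l\le n}\,[D_{s,l}-\sigma(l-s)].\]
Then $0<\delta-\sigma\le\Phi(s)\le1$, so the maximum is attained at an index $s^+>s$. Let $\mu_s$ satisfy \eqref{rec} for the pair $\alpha_s<\alpha_{s^+}$, and put
\[\ell_s:=\frac{D_{s,s^+}}{\sigma},\qquad u_s:=\frac{w_s-w_{s^+}}{D_{s,s^+}}.\]
Note that $s^+-s\le\ell_s\le1/\sigma$ and $\mu_s(u_s)=1$. We shall discard three sets, each containing at most $n/8$ indices.

\emph{Step 2: steep indices.} Let $G(s):=\Phi(s)-\sigma s$. For $j\le s$,
\[\Phi(j)\ge\mu_s(w_j-w_{s^+})-\sigma(s^+-j)=\Phi(s)+\mu_s(w_j-w_s)-\sigma(s-j).\]
Together with \eqref{rec}, this gives $0\le\mu_s(w_j-w_s)\le G(j)-G(s)$. So $G$ is non-increasing, and its total decrease is at most $1+\sigma n\le2\sigma n$.

Call $s$ \emph{steep} if $G(j)-G(s)>16\sigma(s-j)$ for some $j<s$. Starting from the largest steep index and moving left, we cover the steep indices by disjoint intervals $(j,s]$ with this property. Their total length is at most $n/8$. If $s$ is not steep, then
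\begin{equation}\label{slow}
0\le\mu_s(w_j-w_s)\le16\sigma(s-j)\qquad\forall j\le s.
\end{equation}

\emph{Step 3: rising indices.} Call $s$ \emph{rising} if $\bar\mu(u_s)<-17$. For $l\ge s^+$, by \eqref{mon} and the definition of $\Phi$,
\[\bar\mu(w_{s^+}-w_l)\le D_{s,l}\le\Phi(s)+\sigma(l-s)\le\sigma\ell_s+\sigma(l-s).\]
Hence, if $s$ is rising,
\begin{equation}\label{up}
\bar\mu(w_l-w_s)\ge16\sigma\ell_s-\sigma(l-s)\qquad\forall l\ge s^+.
\end{equation}
Let $s_1$ be the first rising index, and let $s_{i+1}$ be the first rising index not less than $s_i^+$. The intervals $[s_i,s_i^+)$ cover all rising indices. We sum \eqref{up} over $s=s_i$ with $l=s_{i+1}$, taking $l=n$ for the last $i$. This gives $16\sigma\sum_i\ell_{s_i}\le1+\sigma n\le2\sigma n$. So at most $n/8$ indices are rising. If $s$ is not rising, then $\|u_s\|\le18d$ by \eqref{cent}.

\emph{Step 4: new indices.} Say that $s$ \emph{sees} $j$ if $j$ is not rising and $j^+\le s\le j+L\ell_j$. Call $s$ \emph{new} if $s$ is not rising and $|\mu_s(u_j)|\le1/M$ for every $j$ that $s$ sees. Select new indices $s_1,s_2,\dots$ in the same way as in Step 3, so that $s_{i+1}\ge s_i^+$ and the intervals $[s_i,s_i^+)$ cover all new indices.

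Consider the real intervals $[s_i,s_i+L\ell_{s_i}]\subset[0,n+L/\sigma]$. If $M$ of them had a common point, then each of their left endpoints would see all the earlier ones. This would contradict Lemma~\ref{ell}. Hence $L\sum_i\ell_{s_i}\le M(n+L/\sigma)$, and the number of new indices is at most
\[\sum_i\ell_{s_i}\le\frac{Mn}L+\frac M\sigma\le\frac n8.\]

Call $s$ \emph{good for} $\sigma$ if it is not steep, rising, or new. At least $5n/8$ indices are good. A good index $s$ sees some $j$ with $|\mu_s(u_j)|>1/M$. The vector $v:=\sigma u_j=(w_j-w_{j^+})/\ell_j$ then satisfies
\begin{equation}\label{good}
|\mu_s(v)|>\sigma/M,\qquad\|v\|\le18d\sigma.
\end{equation}
Suppose that a functional $\mu'$ satisfies \eqref{slow} at the same index $s$, with some $\sigma'$ in place of $\sigma$. Then both $\mu'(w_j-w_s)$ and $\mu'(w_{j^+}-w_s)$ belong to $[0,16\sigma'L\ell_j]$. Therefore,
\begin{equation}\label{cross}
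|\mu'(v)|\le16L\sigma'.
\end{equation}

\emph{Step 5: comparison of speeds.} Steps 2--4 apply to each $\sigma_i:=\delta R^{-2i}$, $i=1,\dots,2d$. By averaging, there are an index $s$ and a set $J$ of more than $d$ numbers $i$ such that $s$ is good for $\sigma_i$. For $i\in J$, let $\mu^i$ and $v^i$ be the corresponding functional and vector. By \eqref{good} and \eqref{cross},
\[|\mu^i(v^i)|>\sigma_i/M,\qquad|\mu^i(v^k)|\le16L\min\{\sigma_i,\sigma_k\},\qquad i,k\in J.\]
Consider the matrix $[\mu^i(v^k)/\sqrt{\sigma_i\sigma_k}\,]_{i,k\in J}$. Its diagonal entries exceed $1/M$ in absolute value. In each row, the absolute values of the other entries sum to at most
\[16L\sum_{k\ne i}R^{-|i-k|}\le\frac{32L}{R-1}=\frac1M.\]
So the matrix is nonsingular. But its size exceeds $d$, and its rank is at most $\dim E=d$. This contradiction completes the proof.
\end{proof}

The following corollary bounds the number of discount factors at which the MDP has to be solved. It is an existence statement, and the discount factors depend on the MDP.

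\begin{cor}\label{net}
Under the assumptions of Theorem~\ref{thmrank} or Theorem~\ref{thmspan}, the functions $W_\alpha$ converge uniformly as $\alpha\uparrow1$. For each $\eps\in(0,1)$ there is a set $B$ of at most $1+\Len/\eps$ discount factors such that
\[\min_{\beta\in B}\|W_\alpha-W_\beta\|\le\eps\qquad\forall\alpha\in[0,1).\]
For an MDP of rank $d$, this number is $O(d^2/\eps)$.
\end{cor}
\begin{proof}
Convergence follows from $\Len<\infty$. Let $\beta_0:=0$, and let $\beta_{i+1}$ be the first $\alpha>\beta_i$ with $\|W_\alpha-W_{\beta_i}\|=\eps$. This process stops after at most $\Len/\eps$ steps, and we take $B:=\{\beta_i\}$.
\end{proof}

\section{Value Functions with Exponential Variation}\label{secexp}

The following theorem shows that the bound in Theorem~\ref{thmspan} has to be at least exponential in $d$.

\begin{thm}\label{thmexp}
For every $d\ge5$ there is an MDP with compact state and action sets, deterministic transitions, and rewards in $[0,1]$ such that
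\begin{enumerate}[(a)]
\item $\one$ and the functions $V_\alpha$ span a space of dimension at most $d$, and $\one$ and the functions $q_\alpha$ span a space of dimension at most $d+1$;
\item $\Var(x)\ge2^{d/2-8}$ for some state $x$.
\end{enumerate}
\end{thm}

We first construct a long curve in $\R^n$ and then an MDP whose value function follows it. In this section $|\cdot|$ is the Euclidean norm. For a smooth function $f$ on an interval, let
\[f[s,s']:=\frac{f(s')-f(s)}{s'-s}\quad(s'\ne s),\qquad f[s,s]:=f'(s).\]
This function of $(s,s')$ is symmetric and continuous. The curve is obtained by adding faster and faster oscillations in new coordinates, an idea familiar from snowflake embeddings \cite{Ass}.

\begin{lem}\label{curve}
For every $n\ge2$ there is a smooth curve $z:[0,1]\to\R^n$ of diameter at most $1$ such that $z(1)=0$, the last coordinate $z_n$ has total variation at least $2^{n/2-2}$, and
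\begin{equation}\label{obtuse}
\langle z[s',s],z[s,s'']\rangle>0\qquad\forall s'\le s\le s''.
\end{equation}
\end{lem}
\begin{proof}
Property \eqref{obtuse} implies $z'\ne0$. It is preserved by translations and by smooth changes of parameter with positive derivative. Suppose that a curve $z:[0,\ell]\to\R^k$ with $|z'|=1$ has this property. Let $\chi$ be a smooth periodic function with $\lambda:=\max|\chi'|<1$, and put
\[\chi_N(s):=\chi(Ns)/N,\qquad\tilde z:=(z,\chi_N).\]
Passing from $z$ to $\tilde z$ adds the term $\chi_N[s',s]\,\chi_N[s,s'']$ to the left-hand side of \eqref{obtuse}.

The added term is at least $-\lambda^2$. By continuity, there is $\eta>0$ such that the old left-hand side exceeds $\lambda^2$ whenever $s''-s'\le\eta$. If $s''-s'>\eta$, then one of the two gaps exceeds $\eta/2$, so the added term is at least $-4\max|\chi|/(N\eta)$. By compactness, the old left-hand side has a positive minimum. Hence $\tilde z$ satisfies \eqref{obtuse} for all large $N$.

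Choose $\chi$ so that the mean of $|\chi'|$ is close to $1$, and then take $N$ large. The new coordinate has variation arbitrarily close to $\ell$, the length of $\tilde z$ is arbitrarily close to $\sqrt2\,\ell$, and the diameter grows arbitrarily little. We start from a segment of length $3/4$ in $\R$ and repeat this step $n-1$ times. The variation of the last coordinate can then be made arbitrarily close to $\frac34\,2^{(n-2)/2}>2^{n/2-2}$.
\end{proof}

Fix such a curve. The states of the MDP will be polynomials of $\xi\in\R^n$ of the form
\[g(\xi)=a|\xi|^2+(\text{an affine function of }\xi).\]
They form a space of dimension $n+2$. Let $\Cone$ be the closed convex cone of these polynomials with $a\ge0$ and $g(\xi)\ge a$ for all $\xi$. It contains the nonnegative constants. We write $\hat g(s):=g(z(s))$.

For a fixed $s$, the elements of $\Cone$ with $\hat g(s)=1$ are
\begin{equation}\label{slice}
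g(\xi)=1+a|\xi-z(s)|^2-2\langle b,\xi-z(s)\rangle,\qquad|b|^2\le a(1-a).
\end{equation}
In the coordinates $(a,b)$ they form the Euclidean ball $\mathcal B$ with center $(1/2,0)$ and radius $1/2$. Since the curve has diameter at most $1$, we have $\hat g(s')\le3\hat g(s)$ for all $g\in\Cone$ and all $s,s'$. The state set is the compact convex set
\[\X:=\{x\in\Cone:\hat x(1)\le1\}.\]

The following lemma says that, at each point of the curve, either a state is strictly below all its earlier values, or some polynomial has the same present value and strictly smaller later values.

\begin{lem}\label{alt}
There is $c\in(0,1]$ such that, for every $x\in\Cone$ with $\hat x(1)=1$ and every $s\in[0,1]$, at least one of the following statements holds:
\begin{enumerate}[(a)]
\item $\hat x[s,s']\le-c$ for all $s'\le s$;
\item there is $g$ with $g-c\in\Cone$, $\hat g(s)=\hat x(s)$, and $(\hat g-\hat x)[s,s']\le-c$ for all $s'\ge s$.
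\end{enumerate}
\end{lem}
\begin{proof}
If (a) or (b) holds at $(x,s)$ with some $c>0$, then it holds in a neighborhood of $(x,s)$ with $c/2$. In case (b), we add a small constant to $g$ to keep the equality. By compactness, it is therefore enough to find $c>0$ for a single pair $(x,s)$.

We rescale $x$ so that $\hat x(s)=1$, and we use the coordinates \eqref{slice}. For $g\in\mathcal B$,
\begin{equation}\label{dd}
\hat g[s,s']=\langle g,\psi(s')\rangle,\qquad\psi(s'):=\bigl((s'-s)|z[s,s']|^2,\,-2z[s,s']\bigr).
\end{equation}
Let $Z$ be the convex hull of $\{\psi(s'):s\le s'\le1\}$. This set is compact. If
\[\min_{g\in\mathcal B}\max_{\psi\in Z}\langle g-x,\psi\rangle<0,\]
then the maximum is negative also for some $g$ in the interior of $\mathcal B$, and (b) holds.

Otherwise, by the minimax theorem, $x$ minimizes $\langle\cdot,\psi\rangle$ over $\mathcal B$ for some $\psi=(\psi_0,-2m)\in Z$. The vector $m$ is a convex combination of vectors $z[s,s'']$ with $s''\ge s$. So \eqref{obtuse} gives $\langle m,z[s,s']\rangle>0$ for all $s'\le s$. In particular $m\ne0$, and hence $x=(1/2,0)-\psi/(2|\psi|)$. Thus $x=(a,b)$ with $a\ge0$ and $b=m/|\psi|$. By \eqref{dd}, $\hat x[s,s']<0$ for all $s'\le s$, and (a) holds.
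\end{proof}

The next lemma turns these two cases into actions. In case (a) of Lemma~\ref{alt}, the action moves the state slightly toward $0$. In case (b), it moves the state toward a polynomial close to $g$.

\begin{lem}\label{act}
There is an increasing homeomorphism $S:[0,\infty)\to[0,1)$ with the following property. For all $x\in\X$ and $t_*\ge0$ there is $(r,y)\in[-5,4]\times\X$ such that
\begin{equation}\label{avail}
r+t\,(\hat y-\hat x)(S(t))\le\hat x(S(t))\qquad\forall t\ge0,
\end{equation}
with equality at $t=t_*$.
\end{lem}
\begin{proof}
See Appendix~\ref{apB}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmexp}]
Let $n:=d-3$ and $\A:=[-5,4]\times\X$. An action $(r,y)$ pays $r$ and moves the process to $y$. It is available at $x$ if it satisfies \eqref{avail}. The sets $A_x$ are nonempty, and their graph is compact.

Let $t:=\alpha/(1-\alpha)$ and $v_\alpha(x):=(1+t)\hat x(S(t))$. Since $\alpha(1+t)=t$, inequality \eqref{avail} reads $r+\alpha v_\alpha(y)\le v_\alpha(x)$. By Lemma~\ref{act}, some action gives equality. So the continuous function $v_\alpha$ solves \eqref{opt}.

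We replace each reward $r$ by $(r+5)/9\in[0,1]$. By uniqueness of the solution of \eqref{opt}, the resulting MDP has
\[W_\alpha(x)=\frac{\hat x(S(t))+5}9.\]
All functions $V_\alpha$ are affine in $x$, and the affine functions form a space of dimension $n+3=d$. All functions $q_\alpha$ are affine in $(r,y)$. This proves (a).

Let $e_n$ be the last coordinate vector. The polynomials $x_1(\xi):=1+|\xi|^2$ and $x_2(\xi):=(1+|\xi-e_n|^2)/2$ belong to $\X$, and $\hat x_1-2\hat x_2=2z_n-1$. By Lemma~\ref{curve},
\[\Var(x_1)+2\Var(x_2)\ge\tfrac29\,2^{n/2-2}.\]
So one of the two variations is at least $2^{n/2}/54\ge2^{d/2-8}$. This proves (b).
\end{proof}

\section{Conclusion}

For Borel MDPs with rewards in $[0,1]$, the largest possible variation of the normalized value at a state is $(2+o(1))d$ when the transition probabilities have rank $d$. When only the value functions are assumed to lie in a $d$-dimensional space containing the constants, it is finite, but it lies between $2^{\Omega(d)}$ and $2^{O(d\log d)}$. We do not know whether the factor $\log d$ in the exponent is needed. We also do not know whether a polynomial bound holds under the intermediate assumption that a $d$-dimensional space is invariant under the optimality operators for all discount factors.

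\appendix
\section{Proof of Lemma~\ref{ell}}\label{apA}

Suppose that such vectors and functionals exist. By John's theorem, $E$ has a Euclidean norm with $\|v\|\le|v|\le\sqrt d\,\|v\|$. In an orthonormal basis, $|\mu_i|\le1$ and $|u_i|^2\le324d^3$. Let $T_i:=I+\sum_{j<i}u_ju_j^{\mathsf T}$. Then $\mu_i^{\mathsf T}T_i\mu_i\le2$, and the Cauchy--Schwarz inequality gives
\[1=\mu_i(u_i)^2\le(\mu_i^{\mathsf T}T_i\mu_i)(u_i^{\mathsf T}T_i^{-1}u_i)\le2u_i^{\mathsf T}T_i^{-1}u_i.\]
Thus $\det T_{i+1}=(1+u_i^{\mathsf T}T_i^{-1}u_i)\det T_i\ge\frac32\det T_i$. By the inequality of arithmetic and geometric means,
\[(3/2)^{20d}\le(\det T_{M+1})^{1/d}\le\frac{\operatorname{tr}T_{M+1}}d\le1+6480d^4.\]
Since $(3/2)^{20}>3000$, this is false for $d\ge2$. \qed

\section{Proof of Lemma~\ref{act}}\label{apB}

Multiplying $x$, $r$, and $y$ by a number from $[0,1]$ preserves the statement. So we may assume that $\hat x(1)=1$, and then $1/3\le\hat x\le3$. The polynomials $x$ and $g$ in Lemma~\ref{alt} lie in a fixed compact set. Let $C\ge1$ bound the absolute values of the first two derivatives of all the functions $\hat x$ and $\hat g-\hat x$.

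We choose a large number $T$ depending only on $c$ and $C$, and then a small number $\eps>0$ depending only on $c$, $C$, and $T$. The constants in $O(\cdot)$ depend only on $c$, $C$, and $T$. Put
\[t_0:=\frac4{c\eps},\qquad S(t):=1-(1+t/t_0)^{-\eps}.\]
Given $t_*$, let
\[\zeta:=(1+t_*/t_0)^{-1}\in(0,1],\qquad s:=S(t_*),\qquad\omega:=1-s=\zeta^\eps.\]
We replace $t$ by the variable $u:=\ln[\zeta(1+t/t_0)]\in[\ln\zeta,\infty)$, which vanishes at $t_*$. Then
\[t=\frac{t_0}\zeta(e^u-\zeta),\qquad S(t)-s=\eps\omega J(u),\qquad J(u):=\frac{1-e^{-\eps u}}\eps.\]
For small $\eps$,
\begin{equation}\label{J}
T/2\le J(u)\le u\quad\text{if }u\ge T,\qquad|u|\le-J(u)\le|u|e^{|u|/2}\quad\text{if }u\le0.
\end{equation}

Let $f:=\hat x$ in case (a) of Lemma~\ref{alt}, and let $f:=\hat g-\hat x$ in case (b). In both cases $A:=-f'(s)\in[c,C]$. Define
\[X(u):=\hat x(S(t)),\qquad F(u):=\frac{f(S(t))-f(s)}{A\eps\omega}=\frac{J(u)\,f[s,S(t)]}A.\]
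Then $F(0)=0$, $F'(0)=-1$, and $|F|\le(C/c)|J|$. For $|u|\le T$, the derivatives $X'$, $X''$, and $F''$ are $O(\eps)$.

\medskip
\emph{Case (a).} Let
\[\delta:=\frac{A\eps\omega}{X(0)},\qquad\rho:=\frac\zeta{t_0}\cdot\frac\delta{1-\delta(1-\zeta)},\qquad r:=(1+\rho t_*)X(0),\qquad y:=(1-\rho)x.\]
The numbers $\delta$, $\rho$, and $\rho t_*$ are nonnegative and $O(\eps)$. So $r\in[0,4]$ and $y\in\X$. We have
\[\frac{1+\rho t}{1+\rho t_*}=1+\delta(e^u-1).\]
Therefore \eqref{avail}, which reads $r\le(1+\rho t)X(u)$, is equivalent to
\[\Psi(u):=X(0)F(u)+X(u)(e^u-1)\ge0.\]
Equality at $t_*$ holds because $\Psi(0)=0$. We check the inequality in three ranges.

For $|u|\le T$, we have $\Psi''(u)=X(u)e^u+O(\eps)>0$. Since $\Psi'(0)=0$, it follows that $\Psi(u)\ge0$.

For $u\le-T$, Lemma~\ref{alt}(a) and \eqref{J} give $F(u)\ge cT/C$. So $\Psi(u)\ge cT/(3C)-3\ge0$.

For $u\ge T$, we have $\Psi(u)\ge-3Cu/c+(e^u-1)/3\ge0$.

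\medskip
\emph{Case (b).} Let
\[k:=1-\zeta+\frac{X'(0)}4,\qquad\eta:=A\eps\omega k,\qquad\rho:=\frac{4\zeta}{A\eps\omega t_0},\]
\[r:=X(0)-4(1-\zeta)k,\qquad y:=(1-\rho)x+\rho(g+\eta).\]
We have $-1/4\le k\le5/4$, so $r\in[-5,4]$. Since $\zeta\le\omega$ and $A\ge c$, we have $\rho\in(0,1]$. Next, $g+\eta\in\Cone$ because $|\eta|\le c$, and
\[\hat g(1)+\eta\le1-c\omega+2C\eps\omega\le1.\]
Thus $g+\eta\in\X$, and so $y\in\X$. Since $f(s)=0$,
\[t\,(\hat y-\hat x)(S(t))=4(e^u-\zeta)(F(u)+k).\]
Therefore \eqref{avail} is equivalent to
\[\Psi(u):=X(u)-X(0)-4k(e^u-1)-4(e^u-\zeta)F(u)\ge0.\]
Again $\Psi(0)=0$, and we check the same three ranges.

For $|u|\le T$, both $F(u)+u$ and $X(u)-X(0)-X'(0)(e^u-1)$ are $O(\eps u^2)$. Hence
\[\Psi(u)=4(1-e^u+ue^u)+4\zeta(e^u-1-u)+O(\eps u^2)\ge2e^{-T}u^2+O(\eps u^2)\ge0.\]

For $u\le-T$, we have $\zeta\le e^u\le e^{-T}$, so $k\ge9/10$. By \eqref{J},
\[\Psi(u)\ge-3+\frac{18}5(1-e^{-T})-\frac{4C}c|u|e^{-|u|/2}\ge0.\]

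For $u\ge T$, Lemma~\ref{alt}(b) and \eqref{J} give $F(u)\le-cT/(2C)\le-3$. So
\[\Psi(u)\ge-3-5(e^u-1)+12(e^u-1)\ge0.\]
This completes the proof. \qed

\end{document}
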